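\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[british]{babel}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\I}{\mathrm{i}}

\title{Contour integrals for the Fixed-Cycle Traffic-Light queue with multiple lanes and temporary blockages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The blocked Fixed-Cycle Traffic-Light queue describes $m$ lanes on which pedestrians can hold up turning vehicles during the first $g_1$ of $g$ green slots. Timmerman and Boon expressed its steady-state probability generating function in terms of $mg$ complex roots and a linear system, and asked whether a contour-integral representation exists. We give one for every stable, aperiodic instance with a unique steady state. It is a Pollaczek integral times a ratio of determinants built from contour integrals. The determinants have order at most $mg$, and at most $g_1$ for a single lane with identically distributed green arrivals. We also decide exactly when one integral, with a kernel that does not depend on the red-period arrivals, suffices. This classification assumes identically distributed green arrivals, two or more final green slots without blockages, and a constant turning probability, equal to $0$ or $1$ if $m\ge2$. Under these assumptions, Poisson arrivals admit a single integral if and only if there is one lane and the blockages merely prolong the red period.
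\end{abstract}

\section{Introduction}

Many urban intersections are controlled by traffic lights with fixed settings, and the standard stochastic model for one approach to such an intersection is the Fixed-Cycle Traffic-Light (FCTL) queue, see e.g.~\cite{darroch,vanleeuwaarden}. Its central quantity is the overflow queue, the number of vehicles still waiting when the light turns red. The classical way to obtain the probability generating function (PGF) of the overflow queue has two steps:
\begin{itemize}
\item Locate the roots of a characteristic equation in the unit disk;
\item Solve a linear system, with one equation per root, for the unknown boundary probabilities.
\end{itemize}
For the regular FCTL queue both steps can be avoided. Oblakova et al.~\cite{oblakova19} wrote the mean overflow queue as one contour integral, and Boon et al.~\cite{boon} wrote the PGF as the exponential of one contour integral, in the manner of Pollaczek's formula for the bulk-service queue. Both papers use that the numerator of the PGF is, up to a known factor, a polynomial in $Y(z)/z$, where $Y(z)$ is the PGF of the arrivals in a slot.

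Timmerman and Boon~\cite{tb} introduced the blocked FCTL (bFCTL) queue with multiple lanes. There, $m$ vehicles can leave simultaneously, and pedestrians may block turning traffic during the first $g_1$ of the $g=g_1+g_2$ green slots. Their main result gives the PGF in terms of $mg$ roots and a linear system with $mg+(m-1)g_1$ unknowns, whose solvability they observed numerically. The polynomial structure is lost in this model, and in~\cite[Section~4.1]{tb} they pose the existence of a contour-integral representation as an open question. We answer that question here.

The closest general work is by Oblakova et al.~\cite{oblakova21}. For a class of PGFs of rational form, they show that expressions in the roots can be evaluated by contour integrals. They also give a necessary and sufficient condition for the mean to be additive in the roots. Linear independence of root equations for $M/G/1$-type chains is studied by Gail et al.~\cite{gail}. We borrow the change of variable from~\cite{oblakova19,boon}, and the idea of treating boundary behaviour as a perturbation of a homogeneous walk goes back to Keilson~\cite{keilson}. What we add is a formula in which only the non-polynomial part of the boundary behaviour enters the determinants, and a classification of the bFCTL queues for which that part can be dispensed with.

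Our contributions are the following:
\begin{itemize}
\item[(i)] For every stable, aperiodic bFCTL queue with a unique steady state, we write the PGF as a Pollaczek integral times a ratio of determinants (Theorem~\ref{th:main}). The formula contains no roots and no unknown probabilities, and its denominator never vanishes. The arrivals may depend on the slot and need only have finite means.
\item[(ii)] The determinants have order at most $mg$. The order is at most $g_1$ for one lane with identically distributed green arrivals, and at most $\max(mg_1,m-1)$ if no more than $m$ vehicles arrive per green slot (Theorem~\ref{th:order}). These last two bounds do not grow with $g_2$ or with the red period.
\item[(iii)] We characterize the queues whose PGF or mean is given by a single integral with a kernel independent of the red-period arrivals (Theorem~\ref{th:class}). Here we assume identically distributed green arrivals, $g_2\ge2$, and a constant turning probability, equal to $0$ or $1$ if $m\ge2$. For several lanes with Poisson arrivals no such formula exists, even without pedestrians.
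\end{itemize}

\subsection*{Paper outline}
Section~\ref{sec:model} describes the model. Section~\ref{sec:pgf} derives the representation, bounds its order and turns to performance measures. Section~\ref{sec:single} contains the classification. Section~\ref{sec:examples} works out three examples, and Section~\ref{sec:conclusion} concludes.

\section{Model description}\label{sec:model}

We use the model of~\cite{tb}. A random variable and its PGF are denoted by the same symbol, and $[z^k]$ extracts the coefficient of $z^k$.

\begin{assumption}[Slots and arrivals]\label{as:slots}
A cycle has $g=g_1+g_2$ green slots, with $g_2\ge1$, followed by $r$ red slots. The number of arrivals in slot $i$ is $Y_i$. These numbers are independent across slots and cycles and have finite means. All red-period arrivals join the queue, and their total has PGF $R(z)$.
\end{assumption}

The state at the end of slot $i$ is $(X_i,S_i)$, where $X_i$ is the queue length and $S_i\in\{u,b\}$ stands for unblocked or blocked. Each cycle starts unblocked. In green slot $i$, a new batch at the head of the queue turns with probability $p_i$, and pedestrians cross with probability $q_i$. We put $q_i=0$ for $i>g_1$.

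\begin{assumption}[Blockages and departures]\label{as:block}
Let green slot $i$ start in state $(x,\sigma)$. If $x\ge1$, the slot is blocked with probability $p_iq_i$ when $\sigma=u$, and with probability $q_i$ when $\sigma=b$. A blocked slot ends in $(x+Y_i,b)$. An unblocked slot ends in $(x+Y_i-m,u)$ if $x\ge m$, and in $(0,u)$ if $x<m$.

If $x=0$, then with probability $q_i$ a number $Y_{i,b}\le Y_i$ of the arrivals is held up. The slot ends in $(Y_{i,b},b)$ if a positive number is held up, and in $(0,u)$ otherwise. All random choices are independent of the past, and the blocking decisions are independent of the arrivals.
\end{assumption}

The \emph{free process} follows the rules for $x\ge m$ at every integer $x$. With $w_i(z)=Y_i(z)/z^m$ and the states ordered as $u,b$, its transform over slot $i$ is the matrix $A_i$ below, and its transforms over the slots after slot $i$ are $\gamma_{i,u}$ and $\gamma_{i,b}$:
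\[
A_i=\begin{pmatrix}(1-p_iq_i)w_i&p_iq_iY_i\\(1-q_i)w_i&q_iY_i\end{pmatrix},
\qquad
\begin{pmatrix}\gamma_{i,u}\\ \gamma_{i,b}\end{pmatrix}=A_{i+1}\cdots A_g\begin{pmatrix}1\\1\end{pmatrix}.
\]
We write $\gamma=\gamma_{0,u}$ and $\phi=R\gamma$. Thus $\phi$ is the transform of the free increment over one cycle, and $\phi'(1)$ is the mean number of arrivals per cycle minus the capacity.

Let $G_k(z)$ be the PGF of the overflow queue when the green period starts with $k$ vehicles. Let $N\le mg$ be $m$ times the largest possible number of unblocked green slots of the free process. Slot $g$ is never blocked, so a queue that starts with $k\ge N$ vehicles holds at least $m$ at the start of every green slot. Hence
\begin{equation}\label{eq:structure}
z^N\gamma(z)\text{ is a PGF},\qquad G_k(z)=z^k\gamma(z)\quad\text{for }k\ge N.
\end{equation}
The effect of the boundary is contained in the functions
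\[
f_k(z)=G_k(z)-z^k\gamma(z),\qquad 0\le k<N.
\]
They are explicit. For a slot starting in state $(l,\sigma)$ with $l<m$, the true transform minus the free transform is the row vector
\begin{align*}
\Delta_{i,0,u}&=\big(1-q_i+q_iY_{i,b}(0)-(1-p_iq_i)w_i,\ \ q_i(Y_{i,b}-Y_{i,b}(0)-p_iY_i)\big),\\
\Delta_{i,l,u}&=(1-p_iq_i)(1-z^lw_i,\ 0),\qquad \Delta_{i,l,b}=(1-q_i)(1-z^lw_i,\ 0),\qquad 1\le l<m.
\end{align*}
Telescoping over the green slots, as in the recursion of~\cite[Section~3.2]{tb}, gives
\begin{equation}\label{eq:fk}
f_k=\sum_{i=1}^g\sum_{l<m,\,\sigma}\PP_k(X_{i-1}=l,S_{i-1}=\sigma)\,E_{i,l,\sigma},
\qquad E_{i,l,\sigma}=\Delta_{i,l,\sigma}\begin{pmatrix}\gamma_{i,u}\\ \gamma_{i,b}\end{pmatrix}.
\end{equation}
Here $\PP_k$ refers to one green period started with $k$ vehicles, so these probabilities are finite sums of products of model parameters.

\begin{assumption}[Steady state]\label{as:steady}
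(a) The queue is stable: $\phi'(1)<0$. (b) It is aperiodic: $\phi(z)\ne1$ for $|z|=1$, $z\ne1$. (c) The queue length at the start of green has only one stationary distribution $(\pi_k)_{k\ge0}$.
\end{assumption}

\begin{remark}
Part (b) holds if $\PP(Y_i=0)\PP(Y_i=1)>0$ for some slot. Part (c) follows from (a) if $\PP(Y_i=0)>0$ for all slots, because state $0$ can then be reached from every state.
\end{remark}

Let $X(z)$ be the PGF of the steady-state overflow queue. Then $\pi_k=[z^k](RX)$ and $X=\sum_k\pi_kG_k$, so that
\begin{equation}\label{eq:stat}
(1-\phi)X=\sum_{k<N}\pi_kf_k.
\end{equation}

\section{Contour integrals and performance measures for the bFCTL queue}\label{sec:pgf}

In Subsection~\ref{sub:scalar} we solve~\eqref{eq:stat} up to polynomials in an auxiliary variable. In Subsection~\ref{sub:main} we determine the remaining constants. These two subsections use only~\eqref{eq:structure}, Assumption~\ref{as:steady} and the finiteness of the means of $R$ and the $G_k$.

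Let $\D$ be the open unit disk, and let $\mathcal H$ be the space of functions analytic in $\D$ and continuous on $\overline\D$. Let $\mathcal A$ be the space of functions $e$ with $e(1)=0$ such that, for some $n$, $z^ne(z)=\sum_{k\ge0}c_kz^k$ with $\sum_kk|c_k|<\infty$. It contains $1-\phi$ and all $f_k$.

We need one result from~\cite{adan}: if $A$ is a PGF with $A'(1)<N$, and $z^N-A(z)$ has no zero on the unit circle other than $1$, then it has exactly $N-1$ zeros in $\D$. (If $A(0)=0$, first divide out a power of $z$.) We apply this to
\[
D(z)=z^N(1-\phi(z))
\]
and call the multiset of these zeros $\Z$. The zeros appear in the proofs, but not in the final formula. Throughout, $\rho<1$ is any radius such that $|z|=\rho$ encloses $\Z$. By the argument principle, this can be checked from the winding number of $D$.

\subsection{The scalar part}\label{sub:scalar}

Fix a PGF $B(z)=\sum_kb_kz^k$ with mean $\beta<1$. The choice $B=1$ is always available. Put
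\[
\psi(z)=\frac{B(z)}z,\qquad \kappa(z)=\frac1{\psi(z)-1}=\frac z{B(z)-z}.
\]
As in~\cite{oblakova19,boon}, distinct $z,v\in\overline\D\setminus\{0\}$ satisfy
\[
\left|\frac{\psi(z)-\psi(v)}{z-v}\right|\ge b_0-\sum_{k\ge2}(k-1)b_k=1-\beta>0.
\]
So $\kappa$ is analytic in $\D$, has a simple zero at $0$, and is continuous and injective on $\overline\D\setminus\{1\}$. Also, $(1-z)\kappa(z)\to1/(1-\beta)$ as $z\to1$. We write $\C[\psi]=\C[1/\kappa]$ for the polynomials in $\psi$.

For $|v|<\rho$, define
\[
\mathcal C[F](v)=\frac1{2\pi\I}\oint_{|z|=\rho}\frac{\kappa'(z)F(z)}{\kappa(z)-\kappa(v)}\,dz.
\]
This is the Cauchy integral in the variable $\kappa$. Hence $\mathcal C[F]=F$ if $F$ is analytic in $\D$. Likewise, $\mathcal C[T(\kappa)]=0$ if $T$ is analytic on and outside the Jordan curve $\kappa(|z|=\rho)$ and vanishes at infinity. With $\nu=\phi'(1)/(1-\beta)$ and $e\in\mathcal A$, we set
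\begin{equation}\label{eq:defs}
W=\frac{\kappa\,(1-\phi)}\nu,\qquad
\Pi=\exp\big(-\mathcal C[\log W]\big),\qquad
J_e=\mathcal C\Big[\frac e{(1-\phi)\Pi}\Big]+\frac{e'(1)}{\phi'(1)}.
\end{equation}
The values of $\Pi$ on the contour are obtained by using a larger radius.

\begin{lemma}\label{lem:scalar}
The function $W$ has a continuous logarithm on $|z|=\rho$. The functions $\Pi$ and $J_e$ do not depend on $\rho$ and extend to elements of $\mathcal H$, with $\Pi(1)=1$ and $J_e(1)=0$. For $U\in\mathcal H$,
\begin{equation}\label{eq:equiv}
(1-\phi)U-e\in\C[\psi]\quad\Longleftrightarrow\quad U=\Pi\,\big(U(1)+J_e\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $L=\prod_{\zeta\in\Z}(1-\kappa(\zeta)/\kappa)$, an element of $\C[\psi]$. Both $z^{N-1}L$ and $z^{N-1}W$ lie in $\mathcal H$, equal $1$ at $z=1$, and have zero multiset $\Z$ in $\overline\D$. So $L/W$ is a zero-free element of $\mathcal H$. Each function $x\mapsto\log(1-\kappa(\zeta)/x)$ has a branch that is analytic on and outside $\kappa(|z|=\rho)$ and vanishes at infinity. Thus $\log W=\log L-\log(L/W)$ is continuous on the contour and $\mathcal C[\log L]=0$. It follows that
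\begin{equation}\label{eq:Pi}
\Pi=\frac LW,\qquad (1-\phi)\Pi=\frac{\nu L}\kappa\in\C[\psi].
\end{equation}

Next, consider $F=e/((1-\phi)\Pi)=\kappa e/(\nu L)$. It is meromorphic in $\D$ with poles in $\Z\cup\{0\}$ only. It is continuous up to the unit circle, with $F(1)=-e'(1)/\phi'(1)$. Let $T(\kappa)$ be the sum of its principal parts in the variable $\kappa$, so that $T$ is rational and $T(\infty)=0$. Then $\mathcal C[F]=F-T(\kappa)$, and
\begin{equation}\label{eq:J}
J_e=F-T(\kappa)-F(1)
\end{equation}
lies in $\mathcal H$ and vanishes at $1$. Moreover,
\[
(1-\phi)\Pi J_e-e=-\frac{\nu L}\kappa\big(T(\kappa)+F(1)\big).
\]
The right-hand side is rational in $\kappa$ and vanishes at infinity. The zeros of $L$ cancel the poles of $T$ away from $\kappa=0$, so it is a polynomial in $1/\kappa$. Together with~\eqref{eq:Pi}, this proves the implication from right to left in~\eqref{eq:equiv}.

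For the converse, subtract $\Pi(U(1)+J_e)$ from $U$. It remains to show that $U=0$ whenever $U\in\mathcal H$, $U(1)=0$ and $(1-\phi)U=P(1/\kappa)$ for a polynomial $P$. Taking $z=1$ gives $P(0)=0$. Hence $U/\Pi=\kappa P(1/\kappa)/(\nu L)$ is rational in $\kappa$ and bounded at infinity, with possible poles only in $\kappa(\Z)\cup\{0\}$. As $U/\Pi$ is analytic in $\D$, there are no poles. So $U/\Pi$ is constant and equals $U(1)=0$.
\end{proof}

\begin{remark}\label{rem:bulk}
The stationary PGF $U$ of the bulk-service recursion $x\mapsto\max(x+\xi,0)$, where $\xi$ has transform $\phi$, satisfies $(1-\phi)U\in\C[1/z]$. For $B=1$, Lemma~\ref{lem:scalar} therefore identifies $\Pi$ as Pollaczek's formula for that queue.
\end{remark}

\subsection{Derivation of the representation}\label{sub:main}

To show that our determinant is nonzero, we need that~\eqref{eq:stat} has no spurious solutions.

\begin{lemma}\label{lem:unique}
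Let $U\in\mathcal H$ and $s_k=[z^k](RU)$. If $(1-\phi)U=\sum_{k<N}s_kf_k$, then $U=U(1)X$.
\end{lemma}

\begin{proof}
Let $P(k,n)=[z^n](RG_k)$ be the transition matrix of the queue at the start of green. Multiplying the hypothesis by $R$ and comparing coefficients gives $s=sP$. All sums here are finite, since $P(k,n)=0$ for $k>n+N$. Write $P=P_0+P_1$, where $P_0$ keeps the rows $k<N$ and $P_1$ keeps the others. Iteration gives
\[
s=\sum_{j<t}sP_0P_1^j+sP_1^t.
\]
Let $\Sigma_t$ be a random walk whose steps have transform $\phi$, and put $s_k=0$ for $k<0$. Then $|(sP_1^t)_n|\le\E|s_{n-\Sigma_t}|$. This tends to $0$ as $t\to\infty$, because $\Sigma_t\to-\infty$ almost surely and $s_k\to0$ by Parseval's identity.

For $k<N$, the sum $\sum_{j,n}(P_0P_1^j)(k,n)$ is the mean return time from $k$ to $\{0,\dots,N-1\}$. It is finite: the first step has finite mean, and by Wald's identity the mean entrance time from $x\ge N$ is at most $x/|\phi'(1)|$. So $s$ is summable.

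By taking real and imaginary parts we may assume that $s$ is real. Now $|s|\le|s|P$, and both sides have the same total mass, so they are equal. The positive and negative parts of $s$ are thus invariant, and by Assumption~\ref{as:steady}(c) they are multiples of $\pi$. Hence $U$ is a multiple of $X$.
\end{proof}

Now choose $e_1,\dots,e_d\in\mathcal A$ and constants $a_{kj}$ such that
\begin{equation}\label{eq:defect}
f_k-\sum_{j=1}^da_{kj}e_j\in\C[\psi],\qquad 0\le k<N.
\end{equation}
This is always possible with $d=N$ and $e_j=f_{j-1}$. Define the column vector $J=(J_{e_1},\dots,J_{e_d})^{\top}$, the row vector $\alpha$ and the $d\times d$ matrix $M$ by
\[
\lambda_j(U)=\sum_{k<N}a_{kj}\,[z^k](RU),\qquad \alpha_j=\lambda_j(\Pi),\qquad M_{ij}=\lambda_j(\Pi J_{e_i}).
\]
Taylor coefficients are Cauchy integrals, so all these entries are iterated contour integrals of known functions.

\begin{theorem}\label{th:main}
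Let Assumptions~\ref{as:slots}--\ref{as:steady} hold, let $B$ be a PGF with mean less than $1$, and let $e_1,\dots,e_d$ satisfy~\eqref{eq:defect}. Then $\det(I-M)\ne0$ and, for $|v|<\rho$,
\begin{equation}\label{eq:main}
X(v)=\exp\left(-\frac1{2\pi\I}\oint_{|z|=\rho}\frac{\kappa'(z)\log W(z)}{\kappa(z)-\kappa(v)}\,dz\right)
\frac{\det\big(I-M+J(v)\alpha\big)}{\det(I-M)}.
\end{equation}
For $d=0$ both determinants are read as $1$.
\end{theorem}

\begin{proof}
Put $x_j=\lambda_j(X)$. By~\eqref{eq:stat} and~\eqref{eq:defect}, $(1-\phi)X-\sum_jx_je_j\in\C[\psi]$. Since $J_e$ is linear in $e$, Lemma~\ref{lem:scalar} gives
\begin{equation}\label{eq:linear}
X=\Pi\,(1+xJ).
\end{equation}
Applying each $\lambda_j$ yields $x=\alpha+xM$. If $I-M$ is invertible, then $x=\alpha(I-M)^{-1}$, and~\eqref{eq:main} is the determinant formula for a rank-one update.

To prove invertibility, let $y=yM$. Put $U=\Pi\,yJ$ and $s_k=[z^k](RU)$. Then $U\in\mathcal H$, $U(1)=0$ and $\lambda_j(U)=y_j$. By Lemma~\ref{lem:scalar} and~\eqref{eq:defect}, the function
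\begin{equation}\label{eq:identity}
(1-\phi)U-\sum_{k<N}s_kf_k=U-\sum_{k<N}s_kG_k-\gamma\Big(RU-\sum_{k<N}s_kz^k\Big)
\end{equation}
lies in $\C[\psi]$. The last bracket is $O(z^N)$, so the function is analytic at $0$, where $\psi$ has a pole. It is therefore constant, and its value at $z=1$ is $0$. Lemma~\ref{lem:unique} now gives $U=0$, so $y=0$.
\end{proof}

\begin{remark}\label{rem:general}
The proof applies to any model that satisfies~\eqref{eq:structure} and Assumption~\ref{as:steady} with finite means. This includes pedestrians that are dependent across the slots of a cycle, and blockages that affect only part of a batch, both suggested in~\cite[Section~5]{tb}. The cycles must remain independent, and the green period must act in the same way on all long queues.
\end{remark}

\subsection{The order of the determinants}

A good choice of $B$ removes most of the boundary terms from the determinants.

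\begin{theorem}\label{th:order}
Under Assumptions~\ref{as:slots}--\ref{as:steady}, Equation~\eqref{eq:main} holds with the following orders.
\begin{itemize}
\item[(a)] In all cases, with $B=1$ and $d\le mg$.
\item[(b)] If $Y_i(z)=B(z)^m$ for $g_1<i\le g$, where $B$ is a PGF with mean less than $1$, with $d\le mg_1+(m-1)g_2$. In particular, $d\le g_1$ for a single lane with identically distributed green arrivals.
\item[(c)] If $Y_i\le m$ almost surely in every green slot, with $B=1$ and $d\le\max(mg_1,m-1)$.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), take the $e_j$ to be $f_0,\dots,f_{N-1}$.

For (b), note that $w_i=\psi^m$ for $i>g_1$. A queue that starts with $k\ge mg_1$ vehicles holds at least $m$ at the start of each slot $i\le g_1$. By~\eqref{eq:fk}, such an $f_k$ is a linear combination of
\[
(1-z^l\psi^m)\psi^{m(g-i)},\qquad g_1<i\le g,\quad 0\le l<m.
\]
Those with $l=0$ lie in $\C[\psi]$. Take for the $e_j$ the other $(m-1)g_2$, together with the $f_k$ for $k<mg_1$. For one lane with a common green PGF $Y$, stability implies $Y'(1)<1$, so we may take $B=Y$.

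For (c), all functions in~\eqref{eq:fk} are Laurent polynomials. We call the highest power of $z$ the degree. The entries of $A_i$ and $\Delta_{i,l,\sigma}$ have degree at most $m$ if $i\le g_1$. If $i>g_1$, their degrees are at most $0$ and $m-1$ respectively. So $f_k$ has degree at most $d=\max(mg_1,m-1)$. Take $e_j=z^j-1$ and $a_{kj}=[z^j]f_k$.
\end{proof}

\subsection{Performance measures}

The probabilities $\pi_k=[z^k](RX)$ follow from~\eqref{eq:main}. The queue length at the end of any other slot then follows from Assumption~\ref{as:block}.

Suppose that the arrivals and $B$ have finite variances, and that the $e_j$ are those of Theorem~\ref{th:order}. Equation~\eqref{eq:linear} gives
\[
\E[X]=\Pi'(1)+\alpha(I-M)^{-1}J'(1).
\]
With $F$ as in~\eqref{eq:J}, the ingredients are
\begin{align}
\Pi'(1)&=\frac{\psi''(1)}{2\psi'(1)}-\frac{\phi''(1)}{2\phi'(1)}+\frac{\psi'(1)}{2\pi\I}\oint_{|z|=\rho}\kappa'(z)\log W(z)\,dz,\label{eq:mean}\\
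J_e'(1)&=F'(1)-\frac{\psi'(1)}{2\pi\I}\oint_{|z|=\rho}\kappa'(z)F(z)\,dz.\nonumber
\end{align}
Indeed, $\Pi'(1)=L'(1)-W'(1)$ and $L'(1)=-\psi'(1)\sum_{\zeta\in\Z}\kappa(\zeta)$, while integration by parts gives $\oint\kappa'\log W\,dz=-2\pi\I\sum_{\zeta\in\Z}\kappa(\zeta)$. The second line follows from~\eqref{eq:J} by expanding $T$ at infinity. The mean delay is obtained from Little's law, as in~\cite[Section~3.3]{tb}.

\section{Queues for which a single integral suffices}\label{sec:single}

We now ask whether a different kernel could remove the determinants from~\eqref{eq:main}. We work in the following setting.

\begin{assumption}[Homogeneous green period]\label{as:hom}
All green slots have the same arrival PGF $Y(z)=\sum_ky_kz^k$, with $0<y_0<1$, and $g_2\ge2$. The turning probability is a constant $p\in(0,1]$, with $p=1$ if $m\ge2$. The $q_i$ are arbitrary. The number $Y_{i,b}$ counts the arrivals from the first turning vehicle onwards, so that, with $\bar p=1-p$,
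\begin{equation}\label{eq:Yb}
Y_{i,b}(z)=Y_b(z)=\frac{\bar p\,Y(\bar p)(1-z)-pzY(z)}{\bar p-z}.
\end{equation}
\end{assumption}

Equation~\eqref{eq:Yb} is the expression in~\cite[Section~3.2]{tb}. That paper also takes $p\in\{0,1\}$ for several lanes, and the case $p=0$ is covered here by setting all $q_i=0$. We write $w=Y/z^m$.

Any single number can be written as an integral, so the question is meaningful only if the kernel is kept fixed while something varies. In~\cite{boon}, the kernel depends on the green arrivals only. We require much less, namely that one kernel works for small changes of the red-period arrivals.

Fix a red-period PGF $R_0$ with all coefficients positive, for example a Poisson one, for which the queue is stable. Assumption~\ref{as:steady} then holds. A subscript $0$ on $\phi$, $D$ and $\Z$ refers to $R_0$. Call a circle $\Gamma$ centred at the origin \emph{admissible} if $R_0$ and $z^N\gamma$ are analytic on the closed disk that it bounds, and the zeros of $D_0$ in that disk lie inside $\Gamma$ and consist of $\Z_0$ and possibly the point $1$.

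\begin{definition}\label{def:single}
Fix $v\in(0,1)$, and let $\Theta$ be $\log X(v)$ or, if $Y$ and $R_0$ have finite variances, $\E[X]$. We say that $\Theta$ has a \emph{single-integral formula} if there are an admissible circle $\Gamma$, a continuous function $K$ on $\Gamma$ and a function $C$ such that
\begin{equation}\label{eq:single}
\Theta=C\big(R(v),R'(1),R''(1)\big)+\oint_\Gamma K(z)\log\frac{1-\phi(z)}{1-\phi_0(z)}\,dz
\end{equation}
for all $R=R_0+\delta$, where $\delta$ is a real polynomial with $\delta(1)=0$ that is small enough given its degree.
\end{definition}

The Pollaczek integral of~\cite{boon} has this form, with $\Gamma$ slightly larger than the unit circle.

\begin{theorem}\label{th:class}
Let Assumptions~\ref{as:slots}, \ref{as:block} and~\ref{as:hom} hold, and fix $R_0$, $v$ and $\Theta$ as above. Take $B=Y$ if $m=1$, and $B=1$ if $m\ge2$. The following are equivalent.
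\begin{itemize}
\item[(1)] $\Theta$ has a single-integral formula.
\item[(2)] All $f_k$ lie in $\C[\psi]$, so that Theorem~\ref{th:main} applies with $d=0$.
\item[(3)] Both of the following conditions hold.
\begin{itemize}
\item[(a)] Every green slot $i$ with $q_i<1$ satisfies $g-i\le m\cdot\#\{j:\ i<j\le g,\ q_j=0\}$.
\item[(b)] Either $Y\le1$ almost surely, or $m=1$ and $p=1$, or $m=1$ and all $q_i=0$.
\end{itemize}
\end{itemize}
\end{theorem}

For one lane, condition (a) says that the $q_i$ form a step $(1,\dots,1,q^*,0,\dots,0)$, where the run of ones may be empty. If moreover $p=1$, the blockages simply prolong the red period by a random number of slots.

The implication (2)$\Rightarrow$(1) follows from~\eqref{eq:main} and~\eqref{eq:mean}, with $\Gamma$ a circle of radius $\rho\in(v,1)$ around $\Z_0$. By Rouch\'e's theorem, this circle still encloses $\Z$ for small $\delta$. The other implications occupy the rest of this section.

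\subsection{The space of numerators}

Let $V$ be the complex span of $f_0,\dots,f_{N-1}$. It does not depend on $R$. In the present setting $N=m\cdot\#\{i\le g:pq_i<1\}$, and $\gamma$ has a pole of order exactly $N$ at $0$. So $f_k$ has a pole of order $N-k$. Hence $\dim V=N$, and the pole orders of the nonzero elements of $V$ are exactly $1,\dots,N$.

If $p=1$, the two rows of each $A_i$ coincide, and
\begin{equation}\label{eq:Ep1}
E_{i,l,\sigma}=(1-q_i)(1-z^lw)\prod_{j=i+1}^gY(z)\big(q_j+(1-q_j)z^{-m}\big).
\end{equation}
If $p<1$, then $m=1$, and the only boundary terms are $E_i=E_{i,0,u}$ for $i=1,\dots,g$. In both cases at most $N$ distinct nonzero functions appear in~\eqref{eq:fk}, so they form a basis of $V$. As $g_2\ge2$, the last two green slots show that
\begin{equation}\label{eq:members}
1-z^lw\in V\quad(0\le l<m),\qquad (1-w)w\in V.
\end{equation}
Stability implies $Y'(1)<m$. Hence $w'(1)<0$ and, by Jensen's inequality, $w(v)>1$.

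The next proposition is the counterpart of the additivity criterion in~\cite{oblakova21}. We give a proof because we need it for arbitrary kernels, for local perturbations and for the PGF as well as the mean. Its last step is a standard argument on subspaces of a field, see e.g.~\cite{bachoc}.

\begin{proposition}\label{prop:geom}
If $\Theta$ has a single-integral formula, then $V$ has a basis $f,f\theta,\dots,f\theta^{N-1}$, with $\theta$ meromorphic in $\D$.
\end{proposition}

\begin{proof}
Put $n=N-1$. For $h\in V$, let $\ell_0(h)=h'(1)$. Let $\ell_1(h)=h(v)$ if $\Theta=\log X(v)$, and $\ell_1(h)=h''(1)$ if $\Theta=\E[X]$. Let $V^\circ=\ker\ell_0$, a hyperplane in $V$. By~\eqref{eq:members} it contains $(1-w)^2$, on which $\ell_1$ is nonzero.

\emph{Step 1: $\Theta$ as a function of the roots.}
Suppose that $h=\sum_{k<N}s_kf_k\in V^\circ$ vanishes on $\Z_0$, counting multiplicities. Then $U=h/(1-\phi_0)$ lies in $\mathcal H$, and $U(1)=0$. Both sides of the identity~\eqref{eq:identity} vanish, and $\gamma$ has a pole of order $N$, so $s_k=[z^k](R_0U)$ for $k<N$. Lemma~\ref{lem:unique} gives $h=0$.

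It follows that for every multiset $\Z$ of $n$ points near $\Z_0$, exactly one $h_\Z\in V$ vanishes on $\Z$ and has $\ell_0(h_\Z)=1$. The number $\Psi(\Z)=\ell_1(h_\Z)$ is holomorphic in the coefficients of $\prod_{\zeta\in\Z}(z-\zeta)$.

Let $\eta(z)=(z-1)^3(z-v)$ and $R=R_0+\eta\chi$, with $\chi$ a small polynomial. This leaves the arguments of $C$ unchanged, as well as $\phi(v)$, $\phi'(1)$ and $\phi''(1)$. The characteristic function becomes
\[
D_\chi=D_0-z^N\gamma\,\eta\chi,
\]
with $n$ zeros $\Z_\chi$ near $\Z_0$. For real $\chi$, Equation~\eqref{eq:stat} gives $(1-\phi)X=-\phi'(1)h_{\Z_\chi}$. So $\Theta$ differs by a constant from $\Lambda(\Z_\chi)$, where $\Lambda$ is a local branch of $\log\Psi$ if $\Theta=\log X(v)$, and $\Lambda=\Psi/2$ if $\Theta=\E[X]$. Hence
\begin{equation}\label{eq:Lambda}
\Lambda(\Z_\chi)-\Lambda(\Z_0)=\oint_\Gamma K\log(D_\chi/D_0)\,dz.
\end{equation}
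For each degree, both sides are holomorphic in the coefficients of $\chi$. So~\eqref{eq:Lambda} also holds for small complex $\chi$.

The function $z^N\gamma\eta$ has no zero in $\Z_0$. Indeed, $0\notin\Z_0$, $\phi_0=1$ on $\Z_0$, and $\phi_0(v)\ge v^{\phi_0'(1)}>1$. Every multiset $\Z$ near $\Z_0$ therefore equals $\Z_\chi$ for a small $\chi$ of degree less than $n$: take the Hermite interpolant of $D_0/(z^N\gamma\eta)$ on $\Z$.

\emph{Step 2: the roots separate.}
Let $\omega=\prod_{\zeta\in\Z_0}(z-\zeta)$ and $\widetilde K=Kz^N\gamma\eta/(z-1)$. The choice $\chi=t\omega\chi_1$, with $\chi_1$ any polynomial and $t$ small, does not move the roots. Differentiating~\eqref{eq:Lambda} at $t=0$ gives
\[
\oint_\Gamma\widetilde K\,\frac{(z-1)\omega}{D_0}\,\chi_1\,dz=0.
\]
The fraction is analytic and zero-free on the closed disk bounded by $\Gamma$. As $\chi_1$ is arbitrary, $\widetilde K$ extends analytically inside $\Gamma$ and continuously up to $\Gamma$.

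Choose disjoint small disks $O_1,\dots,O_n$ close to the points of $\Z_0$, and let the roots be $\zeta_i\in O_i$. When $\chi$ moves with velocity $\dot\chi$, the root $\zeta_i$ moves with velocity $\dot\zeta_i=(z^N\gamma\eta\dot\chi/D_\chi')(\zeta_i)$. The residue theorem applied to the derivative of~\eqref{eq:Lambda} gives
\[
\dot\Lambda=-\oint_\Gamma\widetilde K\,\frac{(z-1)\dot\chi}{D_\chi}\,dz
=-2\pi\I\sum_{i=1}^n\Big(\frac{(z-1)\widetilde K}{z^N\gamma\eta}\Big)(\zeta_i)\,\dot\zeta_i.
\]
Thus $\partial\Lambda/\partial\zeta_1$ depends on $\zeta_1$ only. Write $\zeta'=(\zeta_2,\dots,\zeta_n)$. For either choice of $\Theta$, there is then an analytic function $\theta$ on $O_1$ such that
\begin{equation}\label{eq:sep}
\Psi=c_1(\zeta')\,\theta(\zeta_1)+c_2(\zeta').
\end{equation}

\emph{Step 3: multiplication by $\theta$.}
By Step 1, the elements of $V$ that vanish at $\zeta'$ form a plane. It has a basis $h_0,h_1$ with $\ell_0(h_0)=0$ and $\ell_0(h_1)=1$. The function $h_0$ has no zero in $O_1$ and can be chosen continuously in $\zeta'$. We have
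\[
\Psi=\ell_1(h_1)-\ell_1(h_0)\,\frac{h_1(\zeta_1)}{h_0(\zeta_1)}.
\]
If $\ell_1(h_0)\ne0$, comparison with~\eqref{eq:sep} shows that $\theta$ is nonconstant and that $\theta h_0\in V$. In particular, $\theta$ extends meromorphically to $\D$.

As $\zeta'$ runs through any nonempty open set, the functions $h_0$ span $V^\circ$. To see this, take a hyperplane of $V^\circ$, which has dimension $n-1$. By the identity theorem, we can pick $\zeta_2,\dots,\zeta_n$ one at a time so that each vanishing condition lowers this dimension by one. The resulting $h_0$ is not in the hyperplane. Since $\ell_1$ is nonzero on $V^\circ$, the open set where $\ell_1(h_0)\ne0$ is nonempty. Applying the spanning property to that set gives $\theta V^\circ\subset V$.

Finally, let $V_1=V^\circ$ and $V_{j+1}=\{h\in V^\circ:\theta h\in V_j\}$. By induction, $V_j$ has codimension at most $j$ in $V$. So $V_n$ contains some $f\ne0$, and $f,f\theta,\dots,f\theta^n$ all lie in $V$. They are independent because $\theta$ is nonconstant.
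\end{proof}

\subsection{From a single integral to polynomial structure}

We need one more lemma, which uses the positivity of the arrival probabilities.

\begin{lemma}\label{lem:rigid}
Let $\theta(z)=t_{-1}/z+\sum_{j\ge0}t_jz^j$ converge near $0$, with real coefficients, $t_{-1}>0$, and $t_j\ge0$ for $j\ge1$. If $z=T(\theta(z))$ for a rational function $T$, then $t_j=0$ for all $j\ge1$.
\end{lemma}

\begin{proof}
Let $x^*$ be the radius of convergence. On $(0,x^*)$ we have $T'(\theta)\theta'=1$. So $\theta'$ has no zero there and is negative, that is, $\sum_{j\ge1}jt_jx^{j-1}<t_{-1}/x^2$. If $x^*=\infty$, the claim follows by letting $x\to\infty$. If $x^*<\infty$, then $\theta$ and $\theta'$ have finite limits at $x^*$. Hence $T(\theta(x^*))=x^*$ and $T'(\theta(x^*))\ne0$. The local inverse of $T$ continues $\theta$ analytically through $x^*$. This contradicts Pringsheim's theorem, by which a power series with nonnegative coefficients is singular at its radius of convergence.
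\end{proof}

\begin{proof}[Proof of (1)$\Rightarrow$(2) in Theorem~\ref{th:class}]
Take $f$ and $\theta$ from Proposition~\ref{prop:geom}. If $\theta(0)$ is finite, replace $\theta$ by $1/(\theta-\theta(0))$ and $f$ by $f\cdot(\theta-\theta(0))^{N-1}$. So we may assume that $\theta$ has a pole at $0$. The pole orders in $V$ are $1,\dots,N$, which forces $f\theta^j$ to have a pole of order $j+1$. By~\eqref{eq:members} we may take $f=1-Y/z$. After an affine change of $\theta$, we may take for $f\theta$ any element of $V$ with a double pole.

If $m=1$, we take $f\theta=(1-w)w$. Then $\theta=w=\psi$, and $V\subset\C[\psi]$.

If $m\ge2$, we take $f\theta=1-Y/z^2$. Then
\[
\theta=\frac1z+\frac{1-z}{Y(z)-z}=\frac1z+\frac1{y_0-\sum_{k\ge1}\PP(Y>k)z^k},
\]
and the last term has nonnegative Taylor coefficients. Every ratio of two elements of $V$ is rational in $\theta$. By~\eqref{eq:members}, so are $w$ and $zw$, and hence so is $z$. Lemma~\ref{lem:rigid} shows that the last term is constant, that is, $Y\le1$. Then $f=y_0(1-1/z)$ and $\theta=1/z+1/y_0$, so $V\subset\C[1/z]$.
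\end{proof}

\subsection{The blocking patterns with polynomial structure}

\begin{proof}[Proof of (2)$\Leftrightarrow$(3) in Theorem~\ref{th:class}]
Statement (2) says that all $E_{i,l,\sigma}$ lie in $\C[\psi]$. Put
\[
n_i=g-i-m\cdot\#\{j:\ i<j\le g,\ q_j=0\},
\]
so that (a) reads: $n_i\le0$ whenever $q_i<1$. We distinguish three cases.

\emph{Several lanes.} Here $\psi=1/z$ and $p=1$. Statement (2) implies $1-Y/z\in\C[1/z]$, which is (b). Given $Y\le1$, the factor $1-z^lw$ in~\eqref{eq:Ep1} has degree $0$ and the product has degree $n_i$. So (2) is equivalent to (a).

\emph{One lane with $p=1$.} Here (b) holds, $\psi=w$, and~\eqref{eq:Ep1} becomes
\[
(1-q_i)(1-w)w^{g-i}P_i(z),\qquad P_i(z)=\prod_{j=i+1}^g(1-q_j+q_jz).
\]
The polynomial $P_i$ has degree $n_i$, so (a) implies (2). Conversely, let (2) hold and let $q_i<1$. Then $P_i$ is a Laurent polynomial in $w$. Let $\tau(t)$ be the power series that solves $\tau=tY(\tau)$, so that $w(\tau(t))=1/t$. Then $P_i(\tau(t))$ is a Laurent polynomial in $t$. By Lagrange inversion, $[t^k]\tau=k^{-1}[z^{k-1}]Y^k$. These coefficients are nonnegative, and infinitely many are positive because $0<y_0<1$. As $P_i$ has nonnegative coefficients, it must be constant. So $n_i=0$.

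\emph{One lane with $p<1$.} Again $\psi=w$. If all $q_i=0$, both (2) and (3) hold. Otherwise, let $j$ be the last slot with $q_j>0$. Then
\[
E_j=w^{g-j}\big(1-q_j-(1-pq_j)w+q_j(Y_b-pY)\big),
\]
and by~\eqref{eq:Yb},
\[
Y_b-pY=\bar p\;\frac{Y(\bar p)-(Y(\bar p)+pw)z}{\bar p-z}.
\]
If (2) holds, this expression is rational in $w$. It is a M\"obius function of $z$ with determinant $p\bar p^{\,2}(\bar pw-Y(\bar p))\not\equiv0$, so $z$ is rational in $w$ too. Lemma~\ref{lem:rigid} with $\theta=w$ gives $Y\le1$, which is (b).

It remains to show that (2) and (a) are equivalent when $Y\le1$. In that case $\C[w]=\C[1/z]$, and the formula for $\Delta_{i,0,u}$ gives
\begin{equation}\label{eq:Ebern}
E_i=y_0\Big[\Big(1-\frac{1-pq_i}z\Big)\gamma_{i,u}-pq_i\,\gamma_{i,b}\Big].
\end{equation}
Both $\gamma_{i,u}$ and $\gamma_{i,b}$ have degree $n_i$. The top term arises when every later slot has an arrival and every later slot with $q_j>0$ is blocked. The two leading coefficients $c_u,c_b>0$ can differ only through slot $i+1$, so $c_u\ge pc_b$. For $q_i<1$, the coefficient of $z^{n_i}$ in $E_i$ is thus at least $y_0(1-q_i)c_u>0$. Hence (2) implies (a).

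Conversely, assume (a). If $q_i<1$, then $n_i=0$ and $E_i\in\C[1/z]$ by~\eqref{eq:Ebern}. If $q_i=1$, then $i<g$, and substituting $(\gamma_{i,u},\gamma_{i,b})^\top=A_{i+1}(\gamma_{i+1,u},\gamma_{i+1,b})^\top$ in~\eqref{eq:Ebern} gives
\[
E_i=(1-p)\,w\,E_{i+1}.
\]
Backward induction on $i$ now yields (2).
\end{proof}

\section{Examples}\label{sec:examples}

In all three examples Assumption~\ref{as:steady} is in force.

\subsection{A shared lane with Poisson arrivals}

Take $m=1$, Poisson arrivals with the same positive rate in each slot, $0<p<1$, and $Y_b$ as in~\eqref{eq:Yb}. If $g_2\ge2$ and some $q_i$ is positive, Theorem~\ref{th:class} rules out a single-integral formula, even for the mean. Theorem~\ref{th:order}(b) gives determinants of order at most $g_1$.

For $g_1=1$ we take $B=Y$ and $e=q_1w^{g_2}(Y_b-pY-\bar p)$. Then $f_0-e$ and all other $f_k$ lie in $\C[w]$, and~\eqref{eq:main} becomes
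\[
X(v)=\Pi(v)\left(1+\frac{R(0)\Pi(0)J_e(v)}{1-R(0)\Pi(0)J_e(0)}\right).
\]
This one formula covers every value of $g_2$ and $r$.

\subsection{A shared lane with Bernoulli arrivals}

Take Assumption~\ref{as:hom} with $m=1$, $Y\le1$, and $q_i=1$ for all $i\le g_1$. This blocking pattern is the one singled out in~\cite[Section~4.1]{tb}. Condition (3) of Theorem~\ref{th:class} holds for every $p$, so $X=\Pi$, with
\[
\phi(z)=R(z)Y(z)^gz^{-g_2}\Big(\bar p^{\,g_1}z^{-g_1}+p\sum_{i=0}^{g_1-1}\bar p^{\,i}z^{-i}\Big).
\]
Since $\C[w]=\C[1/z]$, we may use $B=1$. By Remark~\ref{rem:bulk}, the overflow queue is then distributed as a bulk-service queue. Its capacity per cycle is $g_2$ plus a geometric number truncated at $g_1$.

\subsection{Two lanes with at most two arrivals per slot}

Take $m=2$, $g_1=0$, and $Y_i\le2$ in every green slot. Theorem~\ref{th:order}(c) applies with $d=1$, $B=1$ and $e=z-1$. The function $F$ in~\eqref{eq:J} is
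\[
F(z)=\frac{z^N}{|\phi'(1)|}\prod_{\zeta\in\Z}\frac{1-\zeta}{z-\zeta}.
\]
So $J_e$ is a polynomial of degree one, and is a positive multiple of $z-1$. The coefficient of $z$ in $E_{i,l,u}$ is $0$ for $l=0$, and $-\prod_{j=i}^g\PP(Y_j=2)$ for $l=1$. Hence $x\le0$ in~\eqref{eq:linear}, and for some $\varepsilon\ge0$,
\[
\Pi(z)=X(z)\cdot\frac1{1+\varepsilon(1-z)}.
\]
The associated bulk-service queue is therefore distributed as the two-lane overflow queue plus an independent geometric random variable with mean $\varepsilon$.

\section{Conclusion and discussion}\label{sec:conclusion}

The bFCTL queue with multiple lanes has a contour-integral representation whenever it is stable, aperiodic and has a unique steady state. The representation is a Pollaczek integral corrected by determinants, and only the non-polynomial boundary terms contribute to their order. Under Assumption~\ref{as:hom}, a single-integral formula in the sense of Definition~\ref{def:single} exists exactly in the cases listed in Theorem~\ref{th:class}. So the polynomial structure, which Timmerman and Boon suspected to be essential, is necessary for a single integral, although it is not needed for a root-free formula.

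\paragraph{Discussion.} Some questions remain. Theorem~\ref{th:class} decides when order zero is possible, but we have not shown that the positive orders in Theorem~\ref{th:order} are minimal. For several lanes with unbounded arrivals, our bound still grows with $g_2$. The classification does not cover $g_2=1$, or arrivals and turning probabilities that vary over the green slots, although Theorem~\ref{th:main} does. Finally, our results are exact identities, and we have not compared their numerical performance with that of root finding.

\begin{thebibliography}{10}
\bibitem{adan} I.J.B.F. Adan, J.S.H. van Leeuwaarden and E.M.M. Winands. On the application of Rouch\'e's theorem in queueing theory. \emph{Operations Research Letters} 34 (2006), 355--360.
\bibitem{bachoc} C. Bachoc, O. Serra and G. Z\'emor. An analogue of Vosper's theorem for extension fields. \emph{Mathematical Proceedings of the Cambridge Philosophical Society} 163 (2017), 423--452.
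\bibitem{boon} M.A.A. Boon, A.J.E.M. Janssen, J.S.H. van Leeuwaarden and R.W. Timmerman. Pollaczek contour integrals for the fixed-cycle traffic-light queue. \emph{Queueing Systems} 91 (2019), 89--111. arXiv:1701.02872.
\bibitem{darroch} J.N. Darroch. On the traffic-light queue. \emph{Annals of Mathematical Statistics} 35 (1964), 380--388.
\bibitem{gail} H.R. Gail, S.L. Hantler, M. Sidi and B.A. Taylor. Linear independence of root equations for $M/G/1$ type Markov chains. \emph{Queueing Systems} 20 (1995), 321--339.
\bibitem{keilson} J. Keilson. \emph{Green's Function Methods in Probability Theory}. Griffin, London, 1965.
\bibitem{vanleeuwaarden} J.S.H. van Leeuwaarden. Delay analysis for the fixed-cycle traffic-light queue. \emph{Transportation Science} 40 (2006), 189--199.
\bibitem{oblakova19} A. Oblakova, A. Al Hanbali, R.J. Boucherie, J.C.W. van Ommeren and W.H.M. Zijm. An exact root-free method for the expected queue length for a class of discrete-time queueing systems. \emph{Queueing Systems} 92 (2019), 257--292.
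\bibitem{oblakova21} A. Oblakova, A. Al Hanbali, R.J. Boucherie, J.C.W. van Ommeren and W.H.M. Zijm. Roots, symmetry, and contour integrals in queuing-type systems. \emph{SIAM Journal on Applied Mathematics} 81 (2021).
\bibitem{tb} R.W. Timmerman and M.A.A. Boon. The Fixed-Cycle Traffic-Light queue with multiple lanes and temporary blockages. arXiv:2112.11292, 2021.
\end{thebibliography}

\end{document}
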